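# Asymptotically Exact Minimax Pseudo-Regret for Risk-Averse Sampling against Adaptive Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse training by adaptive sampling pairs a learner with a bandit algorithm that searches for the worst reweighting of $N$ examples. We determine the minimax pseudo-regret of this sampler, including its leading constant, when losses in $[0,1]$ are chosen adaptively and both $N$ and the number of epochs tend to infinity. The result covers every ambiguity set defined by a fixed family of $f$-divergence constraints, which includes all spectral risk measures. After $T$ samples the value is $(C+o(1))\sqrt{NT}$, where $C$ is given by a variational problem in one space dimension. Near-minimizers of that problem are regularizers that attain the bound. For the Conditional Value-at-Risk (CVaR) at level $\alpha$, the constant $c(\alpha)$ is determined by

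$$\int_0^{c(\alpha)}\frac{2\,dy}{\sqrt{y^2-1-2\ln y}}=\ln\frac1\alpha .$$

In the same regime, this function also gives the exact constant for adversarial semi-bandits over $k$-subsets.

## 1 Introduction

A model trained for a tail risk should spend most of its updates on hard examples. Which examples are hard changes during training, and a loss is observed only when its example is sampled. Curi et al. (2020) turned this difficulty into a bandit problem. Their algorithm Ada-CVaR lets a sampler reweight the data within the ambiguity set of the CVaR, while a learner trains on the examples it receives. The regret of the sampler, which they bound by $O(\sqrt{NT\log N})$, is the price of this reduction.

That bound is the same at every risk level. It does not say how the price depends on the risk measure, or which sampler is best for a given one. We answer both questions asymptotically, for pseudo-regret against adaptively chosen losses.

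The answer comes from one differential inequality for a function $v(\tau,x)$ of the remaining time and the weight of a single example:

$$-8x\,v_\tau\,v_{xx}\ge1. \tag{1}$$

Every concave solution yields a sampler (Section 4.1). Conversely, we construct an opponent that forces the best bound obtainable from (1) (Section 4.2). Together these identify the minimax constant for every ambiguity set defined by $f$-divergence constraints (Section 4.3). We then compute the constant for the CVaR and for Hellinger balls (Section 5).

## 2 Related Work

**Samplers for robust learning.** Namkoong and Duchi (2016) use a bandit sampler for $f$-divergence balls, and Curi et al. (2020) use one based on determinantal point processes for the CVaR. Soma et al. (2022) remove the logarithm from the latter bound, for a fixed comparator, with the Tsallis entropy. Eldowa et al. (2024) study general sets of sampling distributions and bound the regret through an information capacity. These works concern orders of growth. Convex robust objectives can also be optimized by methods that involve no sampler regret (Levy et al., 2020; Carmon and Hausler, 2022). Our lower bound does not apply to those methods.

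**Constants in adversarial bandits.** With full information, the sharp asymptotic regret is $\sqrt{(T/2)\ln N}$ (Cesa-Bianchi et al., 1997). With bandit feedback, the minimax pseudo-regret has order $\sqrt{NT}$ (Auer et al., 2002; Audibert and Bubeck, 2010). Lattimore and Szepesvári (2019) prove the bound $\sqrt{2NT}$ for oblivious losses. Zimmert and Lattimore (2019) match its leading term with a centered loss estimator, which we borrow. For semi-bandits with $k$ plays, Audibert et al. (2014) prove $2\sqrt{2kNT}$. We know of no earlier sharp constant for $k$-subsets with $k$ proportional to $N$, or for divergence balls of a given radius.

High-probability regret against adaptive losses is a different quantity. Bacchiocchi et al. (2026) show that it carries an extra logarithm already for $k=1$.

**Martingales and differential equations.** Mertens and Zamir (1976) and De Meyer (2010) obtain the limits of certain repeated games by maximizing the variation of a martingale of beliefs. Our opponent follows this idea. The new feature is that the belief also determines how often an example is observed, which produces the factor $x$ in (1). Kobzar and Kohn (2022) use a partial differential equation to analyze a symmetric two-armed stochastic bandit. Our duality argument resembles that of Tan and Touzi (2013) for controlled transport. It uses the device of smoothing a value function to obtain a classical supersolution, due to Krylov (2000).

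## 3 Problem Statement

**Ambiguity sets.** Let $\mathcal F$ be a family of lower semicontinuous convex functions $f:[0,\infty)\to(-\infty,\infty]$ with $f(1)\le0$. Its *divergence class* $\mathcal M$ consists of the probability laws $\mu$ on $[0,\infty)$ that have mean one and satisfy $\int f\,d\mu\le0$ for all $f\in\mathcal F$. The corresponding ambiguity set on $N$ examples is

$$\mathcal Q_N(\mathcal M)=\Big\{q\in\Delta_N:\ \tfrac1N\textstyle\sum_i f(Nq_i)\le0\ \text{ for all } f\in\mathcal F\Big\}.$$

It is closed and convex, and contains the uniform vector. The main examples are:

- The CVaR at level $\alpha$, with $\mathcal F=\{(x-1/\alpha)_+\}$. We call this class $\mathcal M_\alpha$.
- A ball of radius $\rho$ in the divergence generated by $f$, with $\mathcal F=\{f-\rho\}$.
- A spectral risk measure whose weights have law $\mu_0$, with $\mathcal F=\{(x-a)_+-\int(y-a)_+\,d\mu_0(y):a\ge0\}$.
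- The maximal loss, with $\mathcal F=\emptyset$.

Let $b\in[1,\infty]$ be the smallest number such that every law in $\mathcal M$ is supported on $[0,b]$.

**The sampling game.** Fix a horizon $T$, a batch size $B$, and a set $\mathcal Q\subseteq\Delta_N$ on which $Bq_i\le1$. Round $t$ has three steps.

1. The sampler chooses $q_t\in\mathcal Q$ and a law for a batch $I_t$ of $B$ distinct indices, with $\mathbb P(i\in I_t)=Bq_{t,i}$. Systematic sampling always provides such a law.
2. The opponent, who knows the past and $q_t$, chooses $L_t\in[0,1]^N$.
3. The batch is drawn, and the sampler observes $L_{t,i}$ for $i\in I_t$.

The sampler seeks large losses. Its pseudo-regret and the value of the game are

$$\mathrm{SR}_T=\max_{q\in\mathcal Q}\ \mathbb E\sum_{t=1}^T(q-q_t)^\top L_t,\qquad V(\mathcal Q)=\inf_{\text{sampler}}\ \sup_{\text{opponent}}\ \mathrm{SR}_T .$$

Both players may randomize, and $T$ is known. We write $n=BT/N$ for the number of epochs, so that $\sqrt{NT/B}=T/\sqrt n$.

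Adaptive losses are natural here, because the learner's model depends on the examples sampled so far. Showing $q_t$ to the opponent does not change the value. Indeed, the batch law may be replaced by its conditional law given past batches and observations, which the opponent can compute.

**The one-dimensional problem.**

**Definition 1.** A *potential* is a $C^2$ function $v$ on $[0,1]\times(0,\infty)$ that satisfies $v_{xx}<0$ and (1). Set $v(0,0)=\lim_{x\downarrow0}v(0,x)\in[-\infty,\infty)$, and define

$$\operatorname{cost}(v)=v(1,1)-\inf_{\mu\in\mathcal M}\int v(0,x)\,d\mu(x),\qquad C(\mathcal M)=\inf_v\ \operatorname{cost}(v).$$

Every potential increases in $\tau$, and $\mathcal M$ contains the point mass at one. Hence $C(\mathcal M)\ge0$. The potentials $\sqrt{(\tau+\varepsilon)x}$ show that $C(\mathcal M)\le1$.

## 4 Ada-Flow: Optimal Adaptive Sampling

### 4.1 Sampler ($q$-Player) Algorithm

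The sampler follows the regularized leader, with a regularizer whose shape changes over time. Given a potential $v$ and $\eta\in(0,1/4]$, put

$$\varphi(x)=\sqrt{\frac{\eta x}{x+\eta}}+\frac{x}{\sqrt{x+1/\eta}},\qquad \psi(\tau,x)=(1+\eta)\,v(\tau,x)+8(1+\tau)\,\varphi(x),$$

$$\Psi_t(q)=\frac{T}{N\sqrt n}\sum_{i=1}^N\psi\Big(1-\frac tT,\ Nq_i\Big).$$

The term $\varphi$ controls very small and very large weights.

> **Algorithm 1: Ada-Flow**
>
> Set $\gamma=n^{-3/4}$, $\mathcal Q_\gamma=(1-\gamma)\mathcal Q+\gamma\mathbf 1/N$ and $\hat G_0=0$. For $t=1,\dots,T$:
>
> 1. Play $q_t=\arg\max_{q\in\mathcal Q_\gamma}\{q^\top\hat G_{t-1}+\Psi_t(q)\}$ and draw $I_t$.
> 2. Set $\hat g_{t,i}=\mathbf 1\{i\in I_t\}\,(L_{t,i}-\tfrac12)/(Bq_{t,i})$.
> 3. Update $\hat G_t=\hat G_{t-1}+\hat g_t$.

**Lemma 1.** For every potential $v$ and $\eta\in(0,1/4]$ there is $n_0(v,\eta)$ with the following property. Let $n\ge n_0$, and let $\mathcal Q\subseteq\mathcal Q_N(\mathcal M)$ be closed and convex, contain the uniform vector, and satisfy $Bq_i\le1$. Then, against every opponent, Ada-Flow has

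$$\mathrm{SR}_T\le\Big((1+\eta)\operatorname{cost}(v)+32\sqrt\eta+n^{-1/4}\Big)\sqrt{NT/B}.$$

*Proof sketch.* An example of weight $x$ contributes estimation error at rate $1/(8x|v_{xx}|)$. The passage of time lowers its regularizer at rate $v_\tau$. Inequality (1) says that the second effect pays for the first, separately for each example. Appendix A.1 has the details.

### 4.2 Opponent ($L$-Player) Algorithm

The opponent hides the comparator's weight on each example at the end of a martingale. It releases one step of that martingale whenever the example is observed.

Fix $m\ge16$. A *walk* is a sequence $X_0,\dots,X_\sigma$ with $X_0>0$ and

$$X_{j+1}=X_j(1+e_js_j),\qquad 0\le e_j\le m^{-1/4},$$

where the $s_j$ are independent fair signs. A random seed, independent of the signs, determines $X_0$. The amplitude $e_j$ and the decision to stop at $j$ depend only on the seed and on $s_0,\dots,s_{j-1}$. Given the seed, $\sigma$ is bounded. Define

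$$\text{duration}=\frac1m\sum_{j<\sigma}\frac1{X_j},\qquad \text{gain}=\frac1{2\sqrt m}\,\mathbb E\sum_{j<\sigma}e_j .$$

The duration reflects that an example of weight $x$ waits about $1/x$ epochs to be observed.

**Lemma 2.** Let $\eta\in(0,1/4]$ and $0<\delta\le\eta^2/3$. For all sufficiently large $m$ there are a walk and a law $\mu\in\mathcal M$ such that:

1. $\mathbb EX_0=1$, and the duration is always at most $1+\eta$;
2. $\eta\le X_j\le\min\{1/\eta,(1+\eta)b\}$ for $j<\sigma$, and $X_\sigma\le2/\eta$;
3. the gain is at least $C(\mathcal M)-9\sqrt\eta$;
4. $\mathbb E(X_\sigma-a)_+\le\int(x-a)_+\,d\mu+\delta$ for all $a\ge0$.

*Proof sketch.* Replace the last condition by a concave terminal reward. After smoothing, the value function of this control problem has a subsequential limit that is a potential. Its cost is at least $C(\mathcal M)$, and a minimax argument restores the constraint. See Appendix A.2.

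> **Algorithm 2: The opponent**
>
> Set $m=n/(1+\eta)^3$. For each example, draw an independent copy of the walk from Lemma 2 and place a pointer at step $0$. An example is *live* until its pointer reaches $\sigma$. In round $t$:
>
> 1. For a live example $i$ whose current step has values $(X,e,s)$, set $y_{t,i}=s-e\,\mathbf 1\{Nq_{t,i}>X\}$. For other examples, set $y_{t,i}=0$.
> 2. Play $L_{t,i}=\frac12+\dfrac{y_{t,i}}{2(1+m^{-1/4})}$.
> 3. Advance the pointer of every live example in $I_t$. Advance each other live pointer using a fresh coin, so that its overall probability of advancing is
> $$\pi_{t,i}=B\max\Big\{q_{t,i},\ \frac{X}{(1+\eta)N}\Big\}.$$

The correction in step 1 removes any benefit from sampling an example too often. The extra advances in step 3 remove any benefit from neglecting it.

**Lemma 3.** Let $N\to\infty$ and $n\to\infty$, with $B=1$ or $Bb\le N$. For every sampler, even one that plays outside $\mathcal Q_N(\mathcal M)$, there are an opponent and a fixed $q\in\mathcal Q_N(\mathcal M)$ with

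$$\mathbb E\sum_{t=1}^T(q-q_t)^\top L_t\ge\big(C(\mathcal M)-o(1)\big)\sqrt{NT/B}.$$

The $o(1)$ term does not depend on the sampler.

*Proof sketch.* Each completed step of amplitude $e$ contributes at least about $e/(2B)$ to the regret, and almost all walks finish in time. Their endpoints can be rounded to a point of $\mathcal Q_N(\mathcal M)$ at small cost. See Appendix A.3.

### 4.3 Guarantees for Risk-Averse Sampling

**Theorem 1 (Minimax pseudo-regret).** Fix a divergence class $\mathcal M$. Let $N\to\infty$ and $BT/N\to\infty$, with $B=1$ or $Bb\le N$. Against adaptive losses in $[0,1]$,

$$V\big(\mathcal Q_N(\mathcal M)\big)=\big(C(\mathcal M)+o(1)\big)\sqrt{NT/B}.$$

*Proof.* Lemma 3 is the lower bound. By Lemma 1, the upper limit of $V/\sqrt{NT/B}$ is at most $(1+\eta)\operatorname{cost}(v)+32\sqrt\eta$ for every $v$ and $\eta$. Take the infimum. ∎

Ada-Flow attains this value when $v$ runs through a minimizing sequence and $\eta\to0$, both slowly enough that $n\ge n_0(v,\eta)$.

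The game regret of Curi et al. (2020) uses a fixed comparator, so the upper bound applies to it. Let $J(\theta,q)=q^\top L(\theta)$ with $L(\theta)\in[0,1]^N$. The learner's regret is $\mathrm{LR}_T=\sum_tJ(\theta_t,q_t)-\inf_\theta\sum_tJ(\theta,q_t)$.

**Corollary 1 (Game regret).** In the regime of Theorem 1, let the sampler use this tuning, and let the learner choose $\theta_t$ before $I_t$ is drawn. For all fixed $\theta^\star$ and $q^\star\in\mathcal Q_N(\mathcal M)$,

$$\mathbb E\sum_{t=1}^T\big[J(\theta_t,q^\star)-J(\theta^\star,q_t)\big]\le\big(C(\mathcal M)+o(1)\big)\sqrt{NT/B}+\mathbb E\,\mathrm{LR}_T .$$

*Proof.* Add and subtract $J(\theta_t,q_t)$. ∎

The equality case of (1) is a classical equation in dual coordinates. For a smooth solution, define the weight $p(\tau,z)$ assigned to the score $z$ by $v_x(\tau,p)=-z$. Differentiation gives $p_\tau=\frac18(\ln p)_{zz}$, the logarithmic diffusion equation.

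## 5 Explicit Constants

The function $y^2-1-2\ln y$ is positive on $(0,1)$ and has a double zero at $1$. Therefore

$$\int_0^{c(\alpha)}\frac{2\,dy}{\sqrt{y^2-1-2\ln y}}=\ln\frac1\alpha \tag{2}$$

defines a continuous decreasing function on $[0,1]$, with $c(0)=1$ and $c(1)=0$. Some approximate values are:

| $\alpha$ | 0.9 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| $c(\alpha)$ | 0.12 | 0.47 | 0.84 | 0.97 |

**Theorem 2 (CVaR).** For $\alpha\in(0,1)$ we have $C(\mathcal M_\alpha)=c(\alpha)$. Moreover, let $\mathcal Q^k=\{q\in\Delta_N:q_i\le1/k\}$ and $1\le B\le k$. If $N\to\infty$, $BT/N\to\infty$ and $k/N\to\alpha\in[0,1]$, then

$$V(\mathcal Q^k)=\big(c(\alpha)+o(1)\big)\sqrt{NT/B}.$$

*Proof sketch.* The function $\sqrt{\tau x}\;c(\alpha x)$ satisfies (1) with equality and vanishes at $x=0$ and $x=1/\alpha$. A comparison argument shows that no potential does better. See Appendix A.4.

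Thus $c$ describes both the minimax constant and the regularizer that attains it. The choice $B=k$ is the semi-bandit problem in which a player selects $k$ of $N$ arms, observes their rewards, and earns their sum.

**Corollary 2 (Semi-bandits).** Let $N\to\infty$, $kT/N\to\infty$ and $k/N\to\alpha$. Against adaptive rewards in $[0,1]$, the minimax pseudo-regret of the semi-bandit problem over all $k$-subsets is $(c(\alpha)+o(1))\sqrt{kNT}$.

*Proof.* The inclusion probabilities of random $k$-subsets form the set $k\mathcal Q^k$, whose vertices are the fixed subsets. The regret is therefore $k\,\mathrm{SR}_T$ with $B=k$. ∎

A second solvable case gives a bound for every class.

**Proposition 1 (Hellinger balls).** If $\int\sqrt x\,d\mu\ge\beta$ for all $\mu\in\mathcal M$, where $\beta\in[0,1)$, then $C(\mathcal M)\le\sqrt{1-\beta^2}$. Equality holds for the Hellinger ball $\mathcal F=\{\beta-\sqrt x\}$.

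*Proof.* See Appendix A.5.

## 6 Conclusions

For ambiguity sets defined by divergence constraints, the $N$-dimensional sampling game reduces asymptotically to one scalar differential inequality. That inequality determines the minimax constant and a sampler that attains it.

The result concerns pseudo-regret against adaptive losses, and we give no convergence rate. For losses fixed in advance, we prove only the upper bound. When the maximum over $q$ is taken inside the expectation, we prove only the lower bound. The sharp constants at a fixed risk level in these two settings are not determined here.

## A Omitted Proofs

### A.1 Proof of Lemma 1

**Step 1: the auxiliary term.** The first summand of $\varphi$ is $\sqrt g$, where $g=\eta x/(x+\eta)$ is concave. For $x\le\eta$ we have $x/2\le g\le x$ and $g'\ge1/4$, and concavity gives $-(\sqrt g)''\ge(g')^2/(4g^{3/2})$.

The second summand equals $(x+1/\eta)^{1/2}-\eta^{-1}(x+1/\eta)^{-1/2}$. It is concave, and for $x\ge1/\eta$ its second derivative is at most $-(2x)^{-3/2}/4$.

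Hence $\varphi$ is positive and concave, $\varphi(1)\le2\sqrt\eta$, and

$$\varphi(x)\ge\sqrt{x/2},\qquad-\varphi''(x)\ge x^{-3/2}/64\qquad\text{for }x\notin(\eta,1/\eta). \tag{3}$$

By (3) and compactness, there is $a_0=a_0(v,\eta)>0$ such that $-\psi_{xx}\ge a_0x^{-3/2}$ everywhere.

**Step 2: one coordinate.** Define

$$D_\tau(x',x)=\psi(\tau,x)+\psi_x(\tau,x)(x'-x)-\psi(\tau,x'),$$

$$S_\tau(x,z)=\sup_{x'>0}\big\{(x'-x)z-D_\tau(x',x)\big\}.$$

Note that $S_\tau(x,0)=0$. We claim that, for $n$ large in terms of $v$ and $\eta$,

$$\frac{nx}{T}\,S_\tau(x,z)\le\psi(\tau+1/T,x)-\psi(\tau,x) \tag{4}$$

whenever $x\ge\gamma$, $0\le\tau\le1-1/T$ and $|z|\le1/(2x\sqrt n)$.

Let $\rho=n^{-1/16}$, and take $n$ large enough that $\rho\le1/2$. Let $\kappa$ be the minimum of $-\psi_{xx}(\tau,\cdot)$ on $[(1-\rho)x,(1+\rho)x]$. Then $\kappa\ge a_0x^{-3/2}/2$. Since $\rho\sqrt{nx}\ge n^{1/16}$, we have $|z|\le\kappa\rho x$ for large $n$.

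The concave function defining $S_\tau$ therefore attains its maximum in this interval, where $D_\tau(x',x)\ge\kappa(x'-x)^2/2$. Thus $S_\tau\le z^2/(2\kappa)$, and the left side of (4) is at most $1/(8x\kappa T)$. It remains to check that

$$8x\kappa\min_{\tau'\in[\tau,\tau+1/T]}\psi_\tau(\tau',x)\ge1 .$$

For $x\in[\eta/2,2/\eta]$, this holds for large $n$ by uniform continuity, because $-8x\psi_\tau\psi_{xx}\ge(1+\eta)^2$ and $1/T\le1/n$. For other $x$, the interval avoids $(\eta,1/\eta)$. Then (3) bounds the left side below by $(8/\sqrt2)(1+\rho)^{-3/2}>1$. This proves (4).

**Step 3: summation.** Put

$$\Phi_t=\max_{q\in\mathcal Q_\gamma}\{q^\top\hat G_t+\Psi_t(q)\},\qquad \tau=1-t/T,\qquad x_i=Nq_{t,i},\qquad z_i=\sqrt n\,\hat g_{t,i}/T.$$

First-order optimality of $q_t$ gives

$$\Phi_t\le q_t^\top\hat G_t+\Psi_t(q_t)+\frac{T}{N\sqrt n}\sum_iS_\tau(x_i,z_i).$$

Also $\Phi_{t-1}\ge q_t^\top\hat G_{t-1}+\Psi_{t-1}(q_t)$. Subtracting,

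$$\Phi_t-\Phi_{t-1}\le q_t^\top\hat g_t+\frac{T}{N\sqrt n}\sum_i\Big[S_\tau(x_i,z_i)-\psi(\tau+1/T,x_i)+\psi(\tau,x_i)\Big].$$

We have $x_i\ge\gamma$ and $|z_i|\le1/(2x_i\sqrt n)$. Moreover, $z_i=0$ unless $i\in I_t$, which has conditional probability $nx_i/T$. By (4), every bracket has nonpositive conditional expectation.

Fix $q\in\mathcal Q$ and let $q'=(1-\gamma)q+\gamma\mathbf 1/N$, which belongs to $\mathcal Q_\gamma\subseteq\mathcal Q$. Then $\Phi_T\ge q'^\top\hat G_T+\Psi_T(q')$. Jensen's inequality gives $\Phi_0\le(T/\sqrt n)\,\psi(1,1)$. Since $\hat g_t$ is conditionally unbiased for $L_t-\frac12\mathbf 1$,

$$\mathbb E\sum_t(q'-q_t)^\top L_t\le\frac T{\sqrt n}\Big[\psi(1,1)-\frac1N\sum_i\psi(0,Nq'_i)\Big]\le\frac T{\sqrt n}\Big[(1+\eta)\operatorname{cost}(v)+32\sqrt\eta\Big].$$

The last step uses that the empirical law of the numbers $Nq'_i$ belongs to $\mathcal M$. Replacing $q'$ by $q$ adds at most $\gamma T=n^{-1/4}\,T/\sqrt n$. ∎

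### A.2 Proof of Lemma 2

Write $C=C(\mathcal M)$.

**Step 1: a bound for all walks.** If a walk starts at $x$ and its duration is always at most $\tau$, then

$$\mathbb E\sum_{j<\sigma}e_j^2\sqrt{X_j}\le8\sqrt x,\qquad\text{gain}\le2\sqrt{\tau x}. \tag{5}$$

The first bound follows by telescoping $\mathbb E\sqrt{X_j}$, using $\frac12(\sqrt{1+e}+\sqrt{1-e})\le1-e^2/8$.

For the second, integrate the maximal inequality $\mathbb P(\max_jX_j\ge r)\le x/r$ to obtain $\mathbb E\max_j\sqrt{X_j}\le2\sqrt x$. It follows that $\mathbb E\sum_{j<\sigma}X_j^{-1/2}\le2m\tau\sqrt x$. Cauchy–Schwarz now gives $\mathbb E\sum_{j<\sigma}e_j\le4\sqrt{m\tau x}$.

**Step 2: the penalized problem.** Let $K=7/\delta$. Let $\mathcal H$ be the set of concave $K$-Lipschitz functions on $[0,\infty)$ with $h(0)=0$. It is convex, and compact under locally uniform convergence.

Let $\mathcal W_m$ be the set of walks with $\mathbb EX_0=1$, $X_0\in[1/2,2]$, duration at most $1+\eta$, and $X_j\in[\eta,1/\eta]$ for $j<\sigma$. This set is closed under mixtures, which can be implemented through the seed. Define

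$$F_m(h)=\sup_{\mathcal W_m,\ \mu\in\mathcal M}\Big\{\text{gain}+\mathbb Eh(X_\sigma)-\int h\,d\mu\Big\}.$$

Steps 3 and 4 prove that

$$\liminf_{m\to\infty}\ \inf_{h\in\mathcal H}F_m(h)\ge C-7\sqrt\eta . \tag{6}$$

It suffices to take any sequence $m\to\infty$ and any $h_m\in\mathcal H$, and to prove the bound along a subsequence. We may assume that $h_m\to h\in\mathcal H$.

**Step 3: constructing a potential.** Let $u_m(\tau,x)$ be the supremum of $\text{gain}+\mathbb Eh_m(X_\sigma)$ over walks that start at $x$, have duration at most $\tau$, use no seed, and have rational amplitudes. These walks are not confined to $[\eta,1/\eta]$. They are described by countably many finite trees, so $u_m$ is Borel.

Stopping at once gives a lower bound on $u_m$. Jensen's inequality and (5) give an upper bound:

$$h_m(x)\le u_m(\tau,x)\le h_m(x)+2\sqrt{\tau x}. \tag{7}$$

For rational $e\in[0,m^{-1/4}]$ and $\tau\ge1/(mx)$, taking one step and continuing nearly optimally shows that

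$$u_m(\tau,x)\ge\frac e{2\sqrt m}+\frac12\sum_\pm u_m\Big(\tau-\frac1{mx},\ x(1\pm e)\Big). \tag{8}$$

Set $\zeta=\eta/(4K)$. Let $\xi\in[\zeta,2\zeta]$ and $\lambda\in[1-\zeta,1+\zeta]$ be independent, with smooth compactly supported densities $p_\xi,p_\lambda$, and with $\mathbb E\lambda=1$. For $\tau>-\zeta$ define

$$v_m(\tau,x)=\mathbb E\,u_m\Big(\frac{\tau+\xi}\lambda,\ \lambda x\Big)=\iint u_m(a,y)\;p_\xi\Big(\frac{ay}x-\tau\Big)\,p_\lambda\Big(\frac yx\Big)\,\frac y{x^2}\,da\,dy .$$

The substitution inside the expectation preserves (8). Hence $v_m$ satisfies (8) whenever $\tau\ge0$ and $1/(mx)<\zeta$.

By (7) and the integral formula, each derivative of $v_m$ is bounded on compact sets, uniformly in $m$. Passing to a subsequence, $v_m$ converges locally, with all derivatives, to a smooth function $v$.

Fix $r\ge0$ and choose rational amplitudes $e\ge0$ with $e\sqrt m\to r$. Multiply (8) for $v_m$ by $m$ and apply Taylor's formula. In the limit,

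$$\frac{v_\tau}{x}\ge\frac r2+\frac{r^2x^2}2\,v_{xx}\qquad\text{on }[0,1]\times(0,\infty).$$

Since $r$ is arbitrary, $v_{xx}<0$. Maximizing over $r$ gives (1), so $v$ is a potential.

By (7), $v(0,x)\ge\mathbb Eh(\lambda x)\ge h(x)-K\zeta x$. Consequently

$$C\le v(1,1)-\inf_{\mu\in\mathcal M}\int h\,d\mu+\eta/4 . \tag{9}$$

**Step 4: returning to walks.** Use $(\xi,\lambda)$ as a seed and start at $X_0=\lambda$. Follow the first tree, in a fixed enumeration, that is $1/m$-optimal for $u_m((1+\xi)/\lambda,\lambda)$. The duration is at most $(1+2\zeta)/(1-\zeta)\le1+\eta$.

Now stop this walk if it leaves $[\eta,1/\eta]$. The result belongs to $\mathcal W_m$. By concavity, stopping does not decrease $\mathbb Eh_m(X_\sigma)$. Outside the interval we have $\sqrt x\le\sqrt\eta\,(1+x)$. Applying (5) at the exit point, the lost gain is at most $2\sqrt{1+\eta}\cdot2\sqrt\eta\le6\sqrt\eta$.

For every $\mu\in\mathcal M$ we therefore have

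$$F_m(h_m)\ge v_m(1,1)-\frac1m-6\sqrt\eta-\int h_m\,d\mu .$$

Since $|h_m(x)|\le Kx$, the integral converges to $\int h\,d\mu$. Take the limit, optimize over $\mu$, and use (9). This proves (6).

**Step 5: one walk for all penalties.** The expression defining $F_m$ is affine and continuous in $h$. It is also affine under mixtures of the pair (walk, $\mu$). Fan's (1953) minimax theorem permits exchanging the minimum and supremum for such a function when the minimizing variable ranges over a compact convex set. Thus, for all large $m$, a single pair satisfies

$$\text{gain}+\mathbb Eh(X_\sigma)-\int h\,d\mu\ge C-8\sqrt\eta\qquad\text{for all }h\in\mathcal H .$$

Taking $h=0$ shows that the gain is at least $C-8\sqrt\eta$. By (5) it is at most $3$. Taking $h(x)=-K(x-a)_+$ then gives

$$K\Big[\mathbb E(X_\sigma-a)_+-\int(x-a)_+\,d\mu\Big]\le3+8\sqrt\eta\le7,$$

which is property 4.

If $b<\infty$, also stop the walk when it first exceeds $(1+\eta)b$. By Jensen's inequality this preserves property 4. The maximal inequality for the submartingale $(X_j-b)_+$, together with property 4 at $a=b$, shows that this event has probability at most $\delta/\eta$. By (5), the lost gain is at most $3\eta^{-1/2}\delta/\eta\le\sqrt\eta$.

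Finally, $X_\sigma\le2/\eta$ because $X_0\le2$ and every step starts at or below $1/\eta$. All four properties hold. ∎

### A.3 Proof of Lemma 3

Fix $\eta$ and $\delta$ as in Lemma 2, and run Algorithm 2. Its losses lie in $[0,1]$. By property 2, $\pi_{t,i}\le1$ if $Bb\le N$, and also if $B=1$ and $N\ge1/\eta$. Let $Z_i$ be the endpoint of walk $i$.

Let $\mathcal G_t$ be generated by the seeds, the sampler's choices through $q_t$, all earlier batches and pointer movements, and the signs that the pointers have passed. Observing a live example always advances its pointer. Pointer movements do not depend on signs that have not yet been passed. By induction, these remaining signs are independent and fair given $\mathcal G_t$.

**Step 1: regret per step.** For a live example with current values $(X,e,s)$,

$$\mathbb E[s\mid\mathcal G_t]=0,\qquad\mathbb E[Z_i\mid\mathcal G_t]=X,\qquad\mathbb E[Z_is\mid\mathcal G_t]=Xe .$$

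Hence

$$\mathbb E\Big[\Big(\frac{Z_i}N-q_{t,i}\Big)y_{t,i}\ \Big|\ \mathcal G_t\Big]=\frac{Xe}N+e\Big(q_{t,i}-\frac XN\Big)_+\ge\frac{e\,\pi_{t,i}}B .$$

Let $J_i$ be the final position of the pointer. Summing over time,

$$\mathbb E\sum_t\Big(\frac{Z_i}N-q_{t,i}\Big)y_{t,i}\ge\frac1B\,\mathbb E\sum_{j<J_i}e_{i,j}. \tag{10}$$

**Step 2: the walks finish.** Fix $i$, and let $A_t$ be the sum of $1/X_j$ over the steps completed by round $t$. Then $A_T\le(1+\eta)m$, and each increment is at most $1/\eta$. The martingale obtained by subtracting the conditional means of the increments therefore has second moment at most $2m/\eta$.

While the example is live, each conditional mean is at least $B/((1+\eta)N)$. If it is still live after round $T$, these means sum to at least $n/(1+\eta)=(1+\eta)^2m$. The martingale is then at most $-\eta m$. By Chebyshev's inequality, this has probability at most $2/(\eta^3m)$.

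On that event, (5) bounds the conditional gain of the unfinished part by $3/\sqrt\eta$. Property 3 gives

$$\mathbb E\sum_{j<J_i}e_{i,j}\ge2\sqrt m\,\Big(C(\mathcal M)-9\sqrt\eta-\frac{6}{\eta^{7/2}m}\Big). \tag{11}$$

**Step 3: a second-moment bound.** Put $Y_i=\sum_ty_{t,i}$. Let $w_j$ count the rounds in which example $i$ is live with its pointer at $j$. Then

$$|Y_i|\le\Big|\sum_js_jw_j\Big|+\sum_je_jw_j .$$

There are at most $(1+\eta)m/\eta\le n/\eta$ steps. Every advance probability is at least $\eta n/(2T)$. Conditionally on the history when the pointer arrives at $j$, comparison with a geometric variable bounds the second moment of $w_j$ by $8T^2/(\eta n)^2$.

Flipping $s_l$, with all other randomness fixed, leaves $w_0,\dots,w_l$ unchanged. The terms $s_jw_j$ are therefore orthogonal, and

$$\mathbb E\Big(\sum_js_jw_j\Big)^2\le\frac{8T^2}{\eta^3n}.$$

The amplitude $e_j$ is known when the pointer arrives at $j$, and (5) gives $\mathbb E\sum_je_j^2\le8/\sqrt\eta$. By Cauchy–Schwarz,

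$$\mathbb E\Big(\sum_je_jw_j\Big)^2\le\frac n\eta\cdot\frac{8T^2}{\eta^2n^2}\cdot\frac8{\sqrt\eta}.$$

Together these imply

$$\big(\mathbb EY_i^2\big)^{1/2}\le11\,\eta^{-2}\,T/\sqrt n . \tag{12}$$

**Step 4: rounding the comparator.** Put $R=2/\eta$. The $Z_i$ are independent, with a common law $\nu$ on $[0,R]$ of mean one. For a law $\omega$ on $[0,\infty)$ with finite mean, define

$$\Lambda_\omega(p)=\inf_{a\ge0}\Big\{pa+\int(x-a)_+\,d\omega\Big\},\qquad p\in[0,1].$$

This is the integral over $[0,p]$ of the decreasing quantile function of $\omega$.

Let $\Lambda=\min\{\Lambda_\nu,\Lambda_\mu\}$. It is concave and nondecreasing, with $\Lambda(0)=0$, $\Lambda(1)=1$ and $\Lambda(p)\le Rp$. Property 4 gives $|\Lambda-\Lambda_\nu|\le\delta$. Set

$$x_j=N\big[\Lambda(j/N)-\Lambda((j-1)/N)\big].$$

Then $R\ge x_1\ge\dots\ge x_N\ge0$, and the $x_j$ have mean one. This vector is majorized by the vector of the $N$ block averages of the quantile function of $\mu$. The inequalities of Karamata and Jensen give $\frac1N\sum_jf(x_j)\le\int f\,d\mu\le0$ for all $f\in\mathcal F$.

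Define $q^\star$ by giving weight $x_j/N$ to the example with the $j$-th largest endpoint $Z_{(j)}$. Then $q^\star\in\mathcal Q_N(\mathcal M)$.

Let $W$ be the $L^1$ distance between the distribution function of $\nu$ and the empirical distribution function of the $Z_i$. It equals the $L^1$ distance between their quantile functions, and $\mathbb EW\le R/\sqrt N$.

Put $d_j=Z_{(j)}-x_j$. Every partial sum $\frac1N\sum_{l\le j}d_l$ has absolute value at most $\delta+W$. Also $|d_N|\le R$ and $\sum_{j<N}|d_j-d_{j+1}|\le2R$. Summation by parts yields

$$\mathbb E\,\frac1N\sum_i(Nq_i^\star-Z_i)^2\le3R\big(\delta+R/\sqrt N\big). \tag{13}$$

**Step 5: conclusion.** Both $q^\star$ and $q_t$ sum to one, so

$$2(1+m^{-1/4})\;\mathbb E\sum_t(q^\star-q_t)^\top L_t=\sum_i\mathbb E\sum_t\Big(\frac{Z_i}N-q_{t,i}\Big)y_{t,i}+\mathbb E\sum_i\Big(q_i^\star-\frac{Z_i}N\Big)Y_i .$$

Bound the first term using (10) and (11). Bound the second using Cauchy–Schwarz, (12) and (13). Since $N\sqrt m/B=(1+\eta)^{-3/2}\,T/\sqrt n$,

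$$\frac{\sqrt n}T\;\mathbb E\sum_t(q^\star-q_t)^\top L_t\ge\frac{C(\mathcal M)-9\sqrt\eta}{(1+\eta)^{3/2}}-6\eta^{-2}\sqrt{3R\delta}-o(1),$$

uniformly over samplers.

The walks are drawn before play, independently of the sampler. Conditionally on them, Algorithm 2 is a valid opponent and $q^\star$ is a fixed vector. Some realization of the walks therefore achieves at least this expected regret. Let $\delta\to0$ and then $\eta\to0$. ∎

### A.4 Proof of Theorem 2

**The exact solution.** Let $y(s)=c(\exp s)$ for $s<0$. Differentiating (2) gives

$$y'=-\tfrac12\sqrt{y^2-1-2\ln y},\qquad y''=\tfrac14\,(y-1/y).$$

For $d>1$, define $U_d(x)=\sqrt x\,c(x/d)$ on $(0,d)$. Then $U_d''=x^{-3/2}(y''-y/4)$, evaluated at $s=\ln(x/d)$. Hence

$$4x\,U_dU_d''=-1,\qquad U_d(0+)=U_d(d-)=0. \tag{14}$$

It follows that $\sqrt{\tau+\varepsilon}\;U_d(x)$ satisfies (1) with equality wherever $\tau+\varepsilon>0$.

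**Upper bound on $C(\mathcal M_\alpha)$.** Choose $1/\alpha<d'<d$ and $\varepsilon>0$. Let $\tilde U$ be a smooth positive function on $(0,\infty)$ that equals $U_d$ on $(0,d']$. Choose a smooth concave function $h$ that vanishes on $(0,1/\alpha]$ and satisfies

$$-h''\ge\sqrt{1+\varepsilon}\,\Big(|\tilde U''|+\frac1{4x\tilde U}\Big)\qquad\text{on }[d',\infty).$$

Then $v=\sqrt{\tau+\varepsilon}\;\tilde U+h$ is a potential. It is nonnegative for $x\le1/\alpha$, so its cost is at most $v(1,1)=\sqrt{1+\varepsilon}\;c(1/d)$. Letting $\varepsilon\downarrow0$ and $d\downarrow1/\alpha$ gives $C(\mathcal M_\alpha)\le c(\alpha)$.

**Lower bound on $C(\mathcal M_\alpha)$.** Let $d=1/\alpha$, and let $v$ be a potential of finite cost. The law with mass $1-\alpha$ at $0$ and mass $\alpha$ at $d$ belongs to $\mathcal M_\alpha$, so $v(0,0)$ is finite.

Let $\ell$ be the affine function that agrees with $v(0,\cdot)$ at $0$ and $d$, and put $w=v-\ell$. Then $\operatorname{cost}(v)\ge w(1,1)$. Concavity in $x$ and monotonicity in $\tau$ give $w\ge0$ on $[0,1]\times(0,d]$.

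Fix $\theta\in(0,1)$, and suppose that $\theta\sqrt\tau\,U_d-w$ is positive somewhere. Its first term tends to zero uniformly as $\tau\to0$, $x\to0$ or $x\to d$. The maximum is therefore attained at some $\tau\in(0,1]$ and $x\in(0,d)$. At that point,

$$0<v_\tau\le\frac{\theta\,U_d}{2\sqrt\tau},\qquad0<-v_{xx}\le-\theta\sqrt\tau\,U_d''.$$

By (14), $-8xv_\tau v_{xx}\le\theta^2<1$, which contradicts (1). Letting $\theta\uparrow1$, we obtain $w(1,1)\ge U_d(1)=c(\alpha)$.

**Varying $k$.** If $0<\alpha'<\alpha$, then eventually $\mathcal Q^k\subseteq\mathcal Q_N(\mathcal M_{\alpha'})$. Lemma 1 bounds the upper limit of $V(\mathcal Q^k)/\sqrt{NT/B}$ by $c(\alpha')$. When $\alpha=0$, use instead $\mathcal F=\emptyset$, for which $C\le1=c(0)$.

If $\alpha<\alpha'<1$, then eventually $\mathcal Q_N(\mathcal M_{\alpha'})\subseteq\mathcal Q^k$ and $B/\alpha'\le N$. Lemma 3 bounds the lower limit from below by $c(\alpha')$. When $\alpha=1$, use $V\ge0$.

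Continuity of $c$ completes the proof. ∎

### A.5 Proof of Proposition 1

Let $\beta\in(0,1)$ and $\tau_0=\beta^2/(1-\beta^2)$. The potential $\sqrt{(\tau+\tau_0)x}$ has cost at most

$$\sqrt{1+\tau_0}-\beta\sqrt{\tau_0}=\sqrt{1-\beta^2}.$$

For the converse, let $\mathcal M$ be the Hellinger ball. Let $X$ be the geometric Brownian martingale on $[0,1]$ with $X_0=1$ and volatility $r_t=2/\sqrt{1-t+\tau_0}$. Then

$$\mathbb E\sqrt{X_t}=\exp\Big(-\frac18\int_0^tr_s^2\,ds\Big)=\sqrt{\frac{1-t+\tau_0}{1+\tau_0}},$$

which equals $\beta$ at $t=1$. Let $\vartheta$ be the exit time from $(\eta,1/\eta)$, capped at $1$. By optional stopping and Jensen's inequality, the law of $X_\vartheta$ belongs to $\mathcal M$.

For any potential $v$, the drift of $v(1-t,X_t)$ is

$$-v_\tau+\tfrac12r_t^2X_t^2\,v_{xx}\le-\tfrac12r_t\sqrt{X_t},$$

by (1) and the inequality of arithmetic and geometric means. Itô's formula and monotonicity in $\tau$ give

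$$\operatorname{cost}(v)\ge v(1,1)-\mathbb E\,v(1-\vartheta,X_\vartheta)\ge\frac12\,\mathbb E\int_0^\vartheta r_t\sqrt{X_t}\,dt .$$

As $\eta\downarrow0$, the right side increases to $(1+\tau_0)^{-1/2}=\sqrt{1-\beta^2}$.

The case $\beta=0$ follows because $C\le1$ and $C$ is monotone under inclusion of classes. ∎
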